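\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\KK}{\mathbb K}
\newcommand{\FF}{\mathcal F}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\aaa}{\mathbf a}
\newcommand{\nnn}{\mathbf N}
\newcommand{\xxx}{\mathbf X}
\newcommand{\nmax}{n^{\max}}
\newcommand{\tr}[1]{\mathrm{Tr}\left(#1\right)}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rav}{\rho^{\mathrm{av}}}
\newcommand{\rsg}{\rho^{\mathrm{sg}}}

\begin{document}

\title{The cost of a feedback delay:\\ the photon box with and without truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
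\maketitle

\begin{abstract}
We study how a delay of $d$ steps limits the preparation of a photon-number state by quantum non-demolition measurements and bounded coherent pulses. Amini, Mirrahimi and Rouchon proved almost sure stabilization, for every $d$, in a model truncated to finitely many photons. We remove the truncation and determine how the optimal cost, the mean infidelity summed over time, grows with $d$. The model is ideal, and the measurement is assumed to distinguish all photon numbers. A randomized output feedback then stabilizes the target almost surely from every initial state. Assume also a Diophantine condition, valid for almost all measurement parameters, and an initial state of finite energy that populates a level above the target. Then the optimal cost is $|\cos\vartheta|^{-2d}$ up to factors polynomial in $d$, where $\vartheta$ is the measurement angle per photon. The lower bound holds for every causal feedback with bounded pulses. In each truncated model, by contrast, the optimal cost is linear in $d$.
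\end{abstract}

\section{Introduction}

In the photon box, a stream of atoms performs quantum non-demolition (QND) measurements of the photon number of a cavity mode. Coherent pulses, computed from the outcomes, steer the field towards a chosen Fock state~\cite{dotsenko,sayrin}. The atoms need time to reach the detector, so each pulse is chosen without the last $d$ outcomes.

Amini, Mirrahimi and Rouchon~\cite[Theorem 2]{amr} proved that a predictor-based state feedback stabilizes the target almost surely, whatever $d$ is. Their model is truncated to $\nmax$ photons and their theorem gives no rate. Their simulations indicate that convergence slows down as $d$ grows.

Later work went in several directions. In finite dimension, general QND systems with delays and detection errors are stabilized in~\cite{automatica}, and exponential convergence in mean is obtained without delay in~\cite{abp}. On the full Fock space, and without delay, Somaraju, Mirrahimi and Rouchon~\cite{smr} reach the target with probability $1-\epsilon$, with a controller tuned to $\epsilon$ and to a bound on the initial state. Single-photon actuators are treated in~\cite{silveira}. Delayed feedback of spin systems is studied in~\cite{kashima}, and the optimal quadratic cost of a linear quantum system is computed as a function of the delay in~\cite{nishio}. The review~\cite{review} lists delay among the open problems of the field. We know of no earlier result on the best possible dependence on $d$ for the photon box.

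This paper determines that dependence up to polynomial factors. Let $I_k$ be the mean infidelity at step $k$, and let $\mathcal J_d$ be the infimum of $\sum_kI_k$ over all causal laws with delay $d$ and pulses bounded by $\bar\alpha$. Assume that the measurement distinguishes all photon numbers. In a truncated model, $\mathcal J_d$ is of order $d+1$ for every initial state other than the target. Without truncation we prove
\begin{equation}\label{eq:intro}
c\,(d+1)^{-5}\,|\cos\vartheta|^{-2d}\ \le\ \mathcal J_d\ \le\ C\,(d+1)^{5}\,|\cos\vartheta|^{-2d}.
\end{equation}
Here the initial state has finite energy. For the lower bound it must populate a level above the target, as every coherent state other than the vacuum does. The upper bound needs a Diophantine condition, which holds for almost all parameters and for those simulated in~\cite{amr}. The law that achieves it does not use the initial state, and it converges almost surely from all initial states even without that condition.

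An exponential cost of delay is familiar for unstable linear plants~\cite{nishio}. The photon box has no such instability, since it conserves the photon number in open loop. The mechanism is different. An atom whose outcome is not yet known rotates the field by a random angle $\pm\vartheta$, so the delay damps the useful phase information by $\cos^d\vartheta$. The pulses then drive an almost unbiased random walk in the plane, and such a walk returns to the origin very slowly.

Several ingredients come from earlier work. Alternating between exciting the system and letting the measurement select a state is the strategy of~\cite{mvh,amr}. Random inputs and controllers that follow only populations appear in~\cite{cardona}; see also~\cite{ft} for feedback without a filter. QND records are described as mixtures of independent sequences in~\cite{bauer}. Logarithmic Lyapunov functions go back to Lamperti~\cite{lamperti} and are used for the photon box in~\cite{smr}. Our cooling step resembles the feedback of~\cite{gkp}, where a binary measurement of a quadrature decides the sign of a displacement.

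Section~\ref{sec:model} sets up the model, and Section~\ref{sec:open} describes the dynamics under prescribed pulses and under random phases. Section~\ref{sec:closed} constructs the feedback and proves convergence with rates (Theorems~\ref{thm:upper} and~\ref{thm:finite}). Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{thm:lower}) and deduces~\eqref{eq:intro} (Corollary~\ref{cor:main}). The classical results that we use are recalled in the appendix.

\section{The delayed Markov model}\label{sec:model}

The Hilbert space has the orthonormal basis $\ket n$, indexed by the integers $0\le n\le\nmax$, and $\nmax=\infty$ is allowed. The annihilation operator is given by $\aaa\ket n=\sqrt n\ket{n-1}$. We set $\nnn=\aaa^\dag\aaa$ and
$$
M_g=\cos(\varphi_0+\vartheta\nnn),\qquad M_e=\sin(\varphi_0+\vartheta\nnn),\qquad D_\alpha=e^{\alpha\aaa^\dag-\alpha^*\aaa}.
$$
At step $k$ the pulse $u_k\in\mathbb C$ is injected and one atom is measured. The density operator becomes
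\begin{equation}\label{eq:model}
\rho_{k+1}=\frac{M_{s_k}D_{u_k}\rho_kD_{u_k}^\dag M_{s_k}}{\tr{M_{s_k}D_{u_k}\rho_kD_{u_k}^\dag M_{s_k}}},
\end{equation}
where the denominator is the conditional probability of the outcome $s_k\in\{g,e\}$. In the notation of~\cite{amr}, $u_k=\alpha_{k-d}$.

The controller may use a random seed, drawn independently before the experiment. Let $\FF_k$ be the $\sigma$-field generated by the seed and by $s_0,\dots,s_{k-1}$. Fix $\bar\alpha>0$. A law is \emph{$d$-admissible} if
\begin{itemize}
\item $|u_k|\le\bar\alpha$ for all $k$, and $u_k=0$ for $k<d$;
\item $u_k$ is $\FF_{k-d}$-measurable for $k\ge d$.
\end{itemize}
A law may depend on $\rho_0$, so this class contains all delayed state feedbacks bounded by $\bar\alpha$, with or without a predictor.

The target is $\bar\rho=\ket{\bar n}\bra{\bar n}$. We write
$$
I_k=1-\E\bra{\bar n}\rho_k\ket{\bar n},\qquad E_0=\tr{\nnn\rho_0},\qquad v=|\cos\vartheta|^d .
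$$
With $\varphi_n=\varphi_0+n\vartheta$ and $p_n=\cos^2\varphi_n$, our two assumptions are the following.
\begin{itemize}
\item[(A1)] The numbers $p_n$ are pairwise distinct.
\item[(A2)] There are $c_0>0$ and $\tau\ge1$ such that $|p_n-p_{\bar n}|\ge c_0(n+1)^{-\tau}$ for all $n\ne\bar n$.
\end{itemize}
Assumption (A1) is the non-degeneracy hypothesis of~\cite{amr} and is in force throughout. For $\nmax=\infty$ it implies that $\vartheta/\pi$ is irrational. We do not need $M_g$ and $M_e$ to be invertible. Assumption (A2) is used only where it is mentioned.

Since $p_n-p_m=-\sin((n-m)\vartheta)\sin(2\varphi_0+(n+m)\vartheta)$, both assumptions hold for almost every $(\varphi_0,\vartheta)$, by the Borel--Cantelli lemma. They also hold for the values $\vartheta=\frac15$, $\varphi_0=\frac\pi4-\frac35$, $\bar n=3$ of~\cite{amr}. Indeed, in that case $p_n=\frac12-\frac12\sin\frac{2(n-3)}5$, and $|\pi-p/q|>q^{-42}$ for all integers $p$ and $q\ge2$~\cite{mahler}.

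The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\varphi_0,\vartheta,\bar n,\bar\alpha,\nmax$. They never depend on $d$, and they depend on $\rho_0$ only when we say so. The same convention applies to $O(\cdot)$.

\section{Open loop dynamics and random phases}\label{sec:open}

\subsection{Prescribed pulses}

In this subsection $\nmax=\infty$. Put $R=e^{i(\varphi_0+\vartheta\nnn)}$, $\omega=e^{i\vartheta}$ and $\xxx=\aaa+\aaa^\dag$. Expanding the sine and the cosine gives
\begin{align}
\KK(\rho):=M_g\rho M_g+M_e\rho M_e&=\tfrac12\left(R\rho R^\dag+R^\dag\rho R\right),\label{eq:sum}\\
M_g\rho M_g-M_e\rho M_e&=\tfrac12\left(R\rho R+R^\dag\rho R^\dag\right).\label{eq:diff}
\end{align}
We also use the standard relations
\begin{equation}\label{eq:weyl}
RD_\alpha=D_{\omega\alpha}R,\qquad D_\alpha D_\beta=e^{i\Im(\alpha\beta^*)}D_{\alpha+\beta},\qquad D_\alpha^\dag\aaa D_\alpha=\aaa+\alpha .
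\end{equation}

\begin{prop}\label{prop:moments}
Starting from $\ket n$, the mean state after prescribed pulses $u_0,\dots,u_{k-1}$ is a mixture of states $D_w\ket n$ with $|w|\le\sum_j|u_j|$. In the state $D_w\ket n$ with $|w|\le A$, the value $\xi$ of the observable $\nnn-n$ satisfies
$$
\E\xi=|w|^2,\qquad \E\xi^2=(2n+1)|w|^2+|w|^4,\qquad \E\xi^{2p}\le C_{A,p}(n+1)^p\quad(p=1,2,\dots).
$$
\end{prop}
\begin{proof}
The first claim follows from~\eqref{eq:sum} and~\eqref{eq:weyl}. For the second, note that $D_w^\dag(\nnn-n)D_w=\nnn-n+w\aaa^\dag+w^*\aaa+|w|^2$. Applying this operator to $\ket n$ gives the first two moments. It changes the photon number by at most one, and its norm on the span of $\{\ket m:|m-n|\le p\}$ is at most $C_{A,p}\sqrt{n+1}$. This gives the last bound.
\end{proof}

\subsection{The hidden photon number}

Here $\nmax$ is arbitrary. Our feedback laws are made of \emph{segments}. A segment is a run of consecutive steps, whose length is known when it starts, in which all pulses are multiplied by a common factor $e^{i\phi}$. Each segment receives its own independent phase $\phi$, uniform on $[0,2\pi)$. The phases are used for nothing else.

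For a string $\mathbf s$ of outcomes of a segment, let $A_{\mathbf s}$ be the ordered product of the operators $M_{s_k}D_{u_k}$ of the segment, taken at $\phi=0$. Define a classical process as follows. An integer $N$, the \emph{hidden photon number}, is drawn with $\Pb(N=n)=\bra n\rho_0\ket n$. A segment that starts from $N=n$ produces the outcomes $\mathbf s$ and the new value $N=m$ with probability $|\bra mA_{\mathbf s}\ket n|^2$.

\begin{prop}\label{prop:hidden}
The outcomes have the same law in this classical process as in~\eqref{eq:model}. Let $B$ be an event that is determined by $s_0,\dots,s_{k-1}$ and on which a segment starts at step $k$. Then
$$
\E\big(\mathbf 1_B\bra m\rho_k\ket m\big)=\Pb(B\text{ and }N=m\text{ at step }k).
$$
\end{prop}
\begin{proof}
Fix the part of the seed other than the phases. With phase $\phi$, the operator of a segment is $A_{\mathbf s}^\phi=e^{i\phi\nnn}A_{\mathbf s}e^{-i\phi\nnn}$. For every positive trace-class $\rho$,
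$$
\frac1{2\pi}\int_0^{2\pi}\bra mA_{\mathbf s}^\phi\,\rho\,A_{\mathbf s}^{\phi\dag}\ket m\,d\phi=\sum_n|\bra mA_{\mathbf s}\ket n|^2\bra n\rho\ket n .
$$
Apply this identity, segment after segment, to the unnormalized state attached to a record of outcomes. Its phase-averaged diagonal obeys the same recursion as the joint law of that record and of $N$.
\end{proof}

\begin{rem}\label{rem:collapse}
With zero pulses, $N$ is constant, and given $N$ the outcomes are independent with $\Pb(s_k=g)=p_N$. By (A1) and the law of large numbers, the infinite record determines $N$. Hence $\bra n\rho_k\ket n=\Pb(N=n\mid s_0,\dots,s_{k-1})$ tends to $1$ with probability $\bra n\rho_0\ket n$. This is the known open-loop behavior~\cite{amr,bauer}.
\end{rem}

\section{Feedback stabilization for an arbitrary delay}\label{sec:closed}

We take $\nmax=\infty$ until Subsection~\ref{ssec:finite}.

\subsection{Feedback scheme}\label{ssec:scheme}

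We first fix four parameters, independently of $d$. Set $\gamma_1=\bar\alpha$ and choose $\gamma_3\in(0,1]$ with
$$
5\gamma_3\le\gamma_1\min(|\sin2\vartheta|,|\sin4\vartheta|).
$$
Choose $0<y_0\le\gamma_3|\sin\vartheta\cos\vartheta|$, small enough for condition~\eqref{eq:y0} below. Finally choose $b\in(0,\bar\alpha]$ with
\begin{equation}\label{eq:b}
(2\bar n+1)b^2+b^4\le\tfrac12,\qquad \bra{\bar n}D_b\ket n\ne0\quad\text{for all }n .
\end{equation}
The second condition excludes only countably many values. Indeed, $\bra{\bar n}D_b\ket n$ is analytic in $b$, with a non-zero Taylor coefficient of order $|n-\bar n|$. We put $\lambda=1/(d+4)$, and we denote by $\kappa$ the sign of $\cos^d\vartheta\,\sin2\vartheta$.

From step $d$ on, the controller runs \emph{cycles}. A cycle consists of a cooling segment followed by a test.
\begin{itemize}
\item \emph{Cooling segment} ($d+5$ steps). Draw $y$ with density $\lambda y_0^{-\lambda}y^{\lambda-1}$ on $(0,y_0)$, and set $\gamma_2=-2\gamma_3\cos\vartheta-y/\sin\vartheta$. Up to the common phase, the pulses are
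$$
\gamma_1,\ \gamma_2,\ \gamma_3,\ 0,\ \underbrace{0,\dots,0}_{d},\ \kappa\sigma\gamma_1 .
$$
Here $\sigma=1$ if the first four outcomes of the segment contain an even number of $e$, and $\sigma=-1$ otherwise.
\item \emph{Test.} It has stages $j=1,2,\dots$, and stage $j$ lasts $j+d$ steps. The first pulse of the stage is $\beta_j=b/j^2$, with a fresh phase, and the others are zero. The stage is \emph{passed} if the frequency of $g$ among its first $j$ outcomes is within $j^{-1/4}$ of $p_{\bar n}$. At the end of the first failed stage a new cycle begins. If no stage fails, the test goes on forever.
\end{itemize}
Each step outside the cooling segments counts as a segment of its own. We have $\gamma_3|\cos\vartheta|\le|\gamma_2|\le3\gamma_3$, so all pulses are bounded by $\bar\alpha$. At least $d$ steps lie between an outcome and any pulse that depends on it. The law is therefore $d$-admissible. It uses neither $\rho_0$ nor a quantum filter.

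\subsection{Global convergence and cost in closed loop}

\begin{thm}\label{thm:upper}
Let $\nmax=\infty$ and assume (A1). For every $d\ge0$ and every density operator $\rho_0$, the law of Subsection~\ref{ssec:scheme} gives, almost surely, $\rho_k\to\bar\rho$ in trace norm and $\sum_k|u_k|<\infty$. If moreover (A2) holds and $E_0<\infty$, then
\begin{align}
\sum_{k\ge0}I_k&\le C\,(1+E_0)\,(d+1)^5\,|\cos\vartheta|^{-2d},\label{eq:cost}\\
I_k&\le C\,\frac{\log(2+E_0)}{\log k}\qquad\text{for }k\ge(d+2)^2.\label{eq:log}
\end{align}
\end{thm}

\begin{proof}
We work with the classical process of Proposition~\ref{prop:hidden}. Within a test, let $N_0$ be the initial hidden number and $N_j$ its value after the pulse of stage $j$. Let $J\le\infty$ be the index of the first failed stage. A stage $j\le J$ is called \emph{bad} unless it is passed and $N_{j-1}=N_j=\bar n$. Let $J^*$ be the supremum of the indices of the bad stages, with $J^*=0$ if there is none. Let $\nu$ be the total number of cycles. The proof rests on four lemmas:
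\begin{itemize}
\item Lemma~\ref{lem:cool} shows that the cooling segment creates a downward drift, proportional to $v$, at large photon numbers;
\item Lemma~\ref{lem:test} describes the effect of a test on the photon number, and shows that $J^*<\infty$ almost surely;
\item Lemma~\ref{lem:cycles} shows that, from $N=n$, we have $\E\nu\le C(n+1)(d+1)^4v^{-2}$ and $\Pb(\nu>m)\le C\log(n+2)/\log m$;
\item Lemma~\ref{lem:duration} shows that, under (A2), $\E(J^*)^2\le C$ uniformly in $N_0$.
\end{itemize}
By Lemma~\ref{lem:cycles}, $\nu<\infty$ almost surely for every $\rho_0$. Hence $\sum_k|u_k|<\infty$. Let $T$ be the time at which stage $J^*+1$ of the last test starts. It is finite by Lemma~\ref{lem:test}. At every step $k\ge T$ a segment starts and $N=\bar n$. Proposition~\ref{prop:hidden} therefore gives
\begin{equation}\label{eq:IT}
I_k\le\Pb(T>k),
\end{equation}
and so $I_k\to0$.

Put $F_k=\bra{\bar n}\rho_k\ket{\bar n}$. Then $\E(F_{k+1}\mid\FF_k)=\bra{\bar n}D_{u_k}\rho_kD_{u_k}^\dag\ket{\bar n}$ differs from $F_k$ by at most $C|u_k|$. Thus $F_k$ is the sum of an almost surely convergent process and of a martingale with bounded increments. The paths of this martingale are almost surely bounded, so it converges (Theorem~\ref{thm:mart}). Hence $F_k$ converges almost surely, and the limit is $1$ because $I_k\to0$. Since $\|\rho_k-\bar\rho\|_1\le2\sqrt{1-F_k}$, the first claim is proved.

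Now assume (A2). A cycle contributes at most $d+5+(d+1)(J^*)^2$ steps to $T$. By Lemma~\ref{lem:duration}, the mean of this quantity given the preceding cycles is at most $C(d+1)$. Consequently, for every integer $m\ge2$,
$$
\E T\le C(d+1)\,\E\nu,\qquad \Pb(T>k)\le\Pb(\nu>m)+\frac{C(d+1)m}{k}.
$$
Average the bounds of Lemma~\ref{lem:cycles} over the initial hidden number, using Jensen's inequality for the logarithm. With~\eqref{eq:IT}, the first inequality gives~\eqref{eq:cost}. The second, with $m=\lceil k^{1/4}\rceil$, gives~\eqref{eq:log}.
\end{proof}

\begin{lem}\label{lem:cool}
Let $\xi$ be the change of the hidden number over a cooling segment started from $N=n$. There is $S\in[\gamma_1^2,C]$ such that
\begin{gather*}
\E\xi\le S-c\lambda v(n+1)^{(1-\lambda)/2}+Cv(n+1)^{1/4},\\
\E\xi^2\ge2nS-Cv(n+1),\qquad \E\xi^4\le C(n+1)^2 .
\end{gather*}
\end{lem}

\begin{proof}
We run the segment from $\ket n$ with $\phi=0$. We fix $y$ and average over it at the end.

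\emph{Step 1: separating the effect of $\sigma$.} Let $\rav$ be the mean of the state after four steps, and let $\rsg$ be the mean of $\sigma$ times that state. Just before the last pulse, the unnormalized state on the event $\sigma=\pm1$ is $\frac12\KK^d(\rav\pm\rsg)$. For a polynomial $G$, it follows that
\begin{equation}\label{eq:evenodd}
\E G(\xi)=\tr{G_+\KK^d(\rav)}+\tr{G_-\KK^d(\rsg)},
\end{equation}
where
$$
G_\pm=\tfrac12\left(G(\nnn-n+\gamma_1^2+\kappa\gamma_1\xxx)\pm G(\nnn-n+\gamma_1^2-\kappa\gamma_1\xxx)\right).
$$
The first term of~\eqref{eq:evenodd} is the value we would get if $\sigma$ were an independent fair sign. By Proposition~\ref{prop:moments}, it is an expectation in a mixture of states $D_{w\pm\gamma_1}\ket n$ with $|w|\le C$. Let $S\in[\gamma_1^2,C]$ be the mean of $|w\pm\gamma_1|^2$. The first term equals $S$ for $G(\xi)=\xi$, and it is at least $2nS$ for $G(\xi)=\xi^2$. Since $0\le\frac12(\rav\pm\rsg)\le\rav$, the left side of~\eqref{eq:evenodd} is at most twice the first term when $G\ge0$. This proves the bound on $\E\xi^4$.

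For $G(\xi)=\xi$ we have $G_-=\kappa\gamma_1\xxx$. For $G(\xi)=\xi^2$, $G_-$ is $\kappa\gamma_1$ times the anticommutator of $\xxx$ and $\nnn-n+\gamma_1^2$. Both operators only connect adjacent Fock states. By~\eqref{eq:sum}, in both cases
\begin{equation}\label{eq:damp}
\tr{G_-\KK^d(\rsg)}=\cos^d\vartheta\ \tr{G_-\rsg}.
\end{equation}

\emph{Step 2: computing $\rsg$.} By~\eqref{eq:diff},
$$
\rsg=\frac1{16}\sum_{\varepsilon\in\{\pm1\}^4}U_\varepsilon\ket n\bra nU_{-\varepsilon}^\dag,\qquad
U_\varepsilon=R^{\varepsilon_4+\varepsilon_3}D_{\gamma_3}R^{\varepsilon_2}D_{\gamma_2}R^{\varepsilon_1}D_{\gamma_1}.
$$
Put $m=\sum_i\varepsilon_i$. By~\eqref{eq:weyl}, $U_\varepsilon=e^{i\chi_\varepsilon}D_{w_\varepsilon}R^m$ with $\chi_\varepsilon$ real and
$$
w_\varepsilon=x_\varepsilon+iy_\varepsilon=\gamma_1\omega^m+\gamma_2\omega^{m-\varepsilon_1}+\gamma_3\omega^{m-\varepsilon_1-\varepsilon_2}.
$$
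The vectors $\xxx U_\varepsilon\ket n$ and $(\nnn-n+\gamma_1^2)U_\varepsilon\ket n$ thus have norm $O(\sqrt{n+1})$. For $G(\xi)=\xi^2$, the quantity~\eqref{eq:damp} is therefore $O(v(n+1))$. This proves the bound on $\E\xi^2$.

As the $\gamma_i$ are real, $w_{-\varepsilon}=w_\varepsilon^*$ and $\chi_{-\varepsilon}=-\chi_\varepsilon$. For real $x,x'$ we have $D_{x+ix'}=e^{-ixx'}e^{ix'\xxx}D_x$ and $D_x^\dag\xxx D_x=\xxx+2x$. Hence
\begin{equation}\label{eq:term}
\bra nU_{-\varepsilon}^\dag\xxx U_\varepsilon\ket n
=e^{2i(\chi_\varepsilon+x_\varepsilon y_\varepsilon+m\varphi_n)}\bra n(\xxx+2x_\varepsilon)e^{2iy_\varepsilon\xxx}\ket n .
\end{equation}
If $m\ne0$, then $|y_\varepsilon|\ge\gamma_1|\sin m\vartheta|-4\gamma_3\ge\gamma_3$. If $m=0$ and $\varepsilon_1\ne\varepsilon_2$, then $|y_\varepsilon|=|\gamma_2\sin\vartheta|\ge c$. In both cases~\eqref{eq:term} is $O((n+1)^{1/4})$, by~\eqref{eq:lag2}.

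Only $\varepsilon=(1,1,-1,-1)$ and its opposite remain, and their terms are complex conjugates. For this $\varepsilon$, the definition of $\gamma_2$ and~\eqref{eq:weyl} give
$$
y_\varepsilon=-\gamma_2\sin\vartheta-\gamma_3\sin2\vartheta=y,\qquad \chi_\varepsilon=\gamma_1y-\gamma_2\gamma_3\sin\vartheta .
$$
The phase $\Psi(y)=2\chi_\varepsilon+2x_\varepsilon y$ is a polynomial in $y$, independent of $d$ and $n$, with $\Psi(0)=2\gamma_3^2\sin2\vartheta$. Since $0<|\Psi(0)|\le2$, every small enough $y_0$ has the following property:
\begin{equation}\label{eq:y0}
\sin\Psi(y)\,\sin2\vartheta>0\ \text{ on }[0,y_0],\qquad y^{-1/4}|\sin\Psi(y)|\ \text{ decreases on }(0,y_0].
\end{equation}
The law of $\xxx$ in the state $\ket n$ is symmetric, so $\bra n\xxx e^{2iy\xxx}\ket n=i\bra n\xxx\sin(2y\xxx)\ket n$. With the choice of $\kappa$, we obtain for fixed $y$
\begin{equation}\label{eq:driftY}
\E\xi=S-\frac{\gamma_1v}8\,|\sin\Psi(y)|\,\bra n\xxx\sin(2y\xxx)\ket n+O\big(v(n+1)^{1/4}\big).
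\end{equation}

\emph{Step 3: averaging over $y$.} Let $\psi(y)=\lambda y_0^{-\lambda}y^{\lambda-1}|\sin\Psi(y)|$ on $(0,y_0)$, and $\psi=0$ beyond. By~\eqref{eq:y0} and $\lambda\le\frac14$, both $\psi$ and $y^{1/2}\psi(y)$ are non-increasing. Let $t>0$. Each period of the sine contributes a non-negative amount to $\int_0^\infty\psi(y)\sin(ty)\,dy$. For $y\le\pi/t$ we have $\psi(y+\pi/t)\le\psi(2y)\le2^{-1/2}\psi(y)$. Keeping only the first period gives
$$
\int_0^\infty\psi(y)\sin(ty)\,dy\ge(1-2^{-1/2})\,\frac2t\,\psi(\pi/t).
$$
The right side is non-negative, and it is at least $c\lambda t^{-\lambda}$ when $t>\pi/y_0$. Hence, for every real $x$,
$$
\int_0^\infty\psi(y)\,x\sin(2yx)\,dy\ge c\lambda|x|^{1-\lambda}-C .
$$
Finally, $\bra n\xxx^2\ket n=2n+1$ and $\bra n\xxx^4\ket n=6n^2+6n+3\le3(2n+1)^2$. By the Paley--Zygmund inequality, $\xxx^2\ge n+\frac12$ with probability at least $\frac1{12}$ in the state $\ket n$. So the mean of $|\xxx|^{1-\lambda}$ is at least $c(n+1)^{(1-\lambda)/2}$. Averaging~\eqref{eq:driftY} over $y$, and replacing $S$ by its mean, ends the proof.
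\end{proof}

To study a test, we define $N_j$ for all $j$ by letting the stages run even after a failure. Given the past and $N_j$, the outcomes of stage $j$ are independent, each equal to $g$ with probability $p_{N_j}$. By the Chebyshev and Hoeffding inequalities, the observed frequency $\hat p_j$ satisfies, conditionally,
\begin{equation}\label{eq:freq}
\Pb\big(|\hat p_j-p_{N_j}|\ge j^{-1/4}\big)\le\min\big(\tfrac14,\,2e^{-2\sqrt j}\big).
\end{equation}
The joint law of $(N_j)$ and $J$ does not depend on $d$.

\begin{lem}\label{lem:test}
Consider a test started from $N_0=n$. Almost surely $N_j$ is eventually equal to a constant $N_\infty$, and $N_\infty=\bar n$ on $\{J=\infty\}$. In particular $J^*<\infty$. Moreover $\Pb(J=\infty)\ge c\,|\bra{\bar n}D_b\ket n|^2$, and $\xi=N_J-n$ satisfies, for some $S\in[0,C]$,
$$
\E\xi=S,\qquad\E\xi^2\ge2nS-C\sqrt{n+1},\qquad\E\xi^4\le C(n+1)^2 .
$$
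\end{lem}

\begin{proof}
By Proposition~\ref{prop:moments}, $Z_j=N_j-n-\sum_{i\le j}\beta_i^2$ is a martingale, and its $j$th increment has conditional variance $\beta_j^2(2N_{j-1}+1)$. Since $\sum_j\beta_j\le2b$, the same proposition bounds the moments of $N_j-n$ uniformly in $j$. Doob's maximal inequality gives
\begin{equation}\label{eq:sup}
\E\sup_j|N_j-n|^{2p}\le C_p(n+1)^p .
\end{equation}
The same bound holds for the chain restarted at any stage.

Thus $N_j$ converges, and it is eventually constant because it is an integer. By~\eqref{eq:freq} and the Borel--Cantelli lemma, $\hat p_j\to p_{N_\infty}$. On $\{J=\infty\}$ we also have $\hat p_j\to p_{\bar n}$, so $N_\infty=\bar n$ by (A1).

We have $\Pb(N_1=\bar n)=|\bra{\bar n}D_b\ket n|^2$. By Proposition~\ref{prop:moments} and~\eqref{eq:b},
\begin{equation}\label{eq:leave}
\Pb(N_j\ne\bar n\mid N_{j-1}=\bar n)\le(2\bar n+1)\beta_j^2+\beta_j^4\le\tfrac12j^{-4}.
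\end{equation}
The bounds~\eqref{eq:freq} and~\eqref{eq:leave} are summable and at most $\frac12$. So, given $N_1=\bar n$, there is a probability at least $c$ that $N_j$ stays at $\bar n$ and all stages are passed.

Put $S=\E\sum_{j\le J}\beta_j^2$. Optional stopping and~\eqref{eq:sup} give $\E\xi=S$ and
$$
\E Z_J^2=\E\sum_{j\le J}\beta_j^2(2N_{j-1}+1)\ge2nS-C\sqrt{n+1}.
$$
Since $|\xi-Z_J|\le C$, the remaining bounds follow from~\eqref{eq:sup}.
\end{proof}

\begin{lem}\label{lem:cycles}
If the first cycle starts from $N=n$, then for all integers $m\ge2$
$$
\E\nu\le C(n+1)(d+1)^4v^{-2},\qquad\Pb(\nu>m)\le C\,\frac{\log(n+2)}{\log m}.
$$
\end{lem}

\begin{proof}
For $x\ge0$ set
$$
f(x)=\log(x+3)+\log\log(x+3),\qquad W(x)=\frac1{(x+3)\log^2(x+3)} .
$$
The function $f$ is positive, increasing and concave. Its derivative is of order $(x+1)^{-1}$, and $f''=O((x+1)^{-2})$, $f'''=O((x+1)^{-3})$. A direct computation gives $f'+(x+3)f''=-W$. If $\xi\ge-n$ and $\E\xi^4\le C(n+1)^2$, then
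\begin{equation}\label{eq:taylor}
\E f(n+\xi)=f(n)+f'(n)\E\xi+\tfrac12f''(n)\E\xi^2+O\big((n+1)^{-3/2}\big).
\end{equation}
Indeed, the remainder is $O(|\xi|^3(n+1)^{-3})$ when $\xi\ge-n/2$. On the complementary event, which has probability $O((n+1)^{-2})$, it is $O(\log(n+3))$.

For any constants $c,C$ there is a constant $C'$ such that, for all $n$ and $d$,
\begin{equation}\label{eq:absorb}
Cv(n+1)^{1/4}-c\lambda v(n+1)^{(1-\lambda)/2}\le C'(n+1)^{-1/2}.
\end{equation}
To see this, recall that $(1-\lambda)/2\ge\frac38$. If the left side is positive, then $(n+1)^{1/8}\le C(d+4)/c$. In that case $v(n+1)^{3/4}=O(v(d+4)^6)$, which is bounded in $d$.

Let $N'$ be the hidden number after the cooling segment, and let $N''$ be the value $N_J$ of the following test. Lemma~\ref{lem:cool}, \eqref{eq:taylor} and~\eqref{eq:absorb} give
$$
\E f(N')\le f(n)-\gamma_1^2W(n)+C(n+1)^{-3/2}.
$$
Lemma~\ref{lem:test} and~\eqref{eq:taylor} give $\E f(N'')\le\E f(N')+C\,\E(N'+1)^{-3/2}$. The last mean is $O((n+1)^{-3/2})$, since $\Pb(N'<n/2)=O((n+1)^{-2})$. Hence there is $n_0$, independent of $d$, with
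\begin{equation}\label{eq:fdrift}
\E f(N'')\le f(n)-cW(n)\qquad(n>n_0).
\end{equation}
The same two lemmas and~\eqref{eq:absorb} also give, for all $n$,
\begin{equation}\label{eq:ndrift}
\E N'\le\E N''\le n+C_1-c_1\lambda v(n+1)^{(1-\lambda)/2},
\end{equation}
with constants $C_1,c_1>0$ independent of $d$.

Suppose $n\le n_0$. By~\eqref{eq:ndrift}, $N'\le2(n_0+C_1)$ with probability at least $\frac12$. By Lemma~\ref{lem:test} and~\eqref{eq:b}, the cycle is then the last one with a probability that is bounded below independently of $d$. For a function $V\ge0$, define $\QQ V(n)=\E\big(V(N'')\mathbf 1_{J<\infty}\big)$. Take $V=f+B$, with $B$ a large constant. Using~\eqref{eq:fdrift} for $n>n_0$ and the preceding bound for $n\le n_0$, we get
\begin{equation}\label{eq:V}
\QQ V(n)\le V(n)-c_2W(n)\qquad\text{for all }n,
\end{equation}
with $B$ and $c_2>0$ independent of $d$.

Put $n_d=\big((C_1+1)/(c_1\lambda v)\big)^{2/(1-\lambda)}$. The right side of~\eqref{eq:ndrift} is at most $n-1$ for $n\ge n_d$. Since $\lambda\log(1/(\lambda v))$ is bounded in $d$, we have $n_d\le C(d+1)^2v^{-2}$. Therefore
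$$
A:=\frac{C_1+1}{c_2W(n_d)}\le C(d+1)^4v^{-2}.
$$
By~\eqref{eq:ndrift} and~\eqref{eq:V}, the function $U(n)=AV(n)+n$ satisfies $\QQ U\le U-1$. Thus $\E\nu=\sum_{i\ge0}\QQ^i1(n)\le U(n)$, which is the first claim.

Let $Y_i$ be the hidden number at the start of cycle $i$. By~\eqref{eq:V}, $V(Y_i)\mathbf 1_{i\le\nu}$ is a non-negative supermartingale, and $\E\sum_{i\le\nu}W(Y_i)\le V(n)/c_2$. If $\nu>m$, then either some $Y_i$ exceeds $\sqrt m$, or this sum exceeds $mW(\sqrt m)$. The inequalities of Doob and Markov give
\[
\Pb(\nu>m)\le\frac{V(n)}{V(\sqrt m)}+\frac{V(n)}{c_2\,mW(\sqrt m)}\le C\,\frac{\log(n+2)}{\log m}.\qedhere
\]
\end{proof}

Large photon numbers can have almost the same statistics as the target. The small pulses of the test serve to reject them quickly.

\begin{lem}\label{lem:duration}
Under (A2), $\E(J^*)^2\le C$, whatever the value of $N_0$.
\end{lem}

\begin{proof}
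We first show that there is $C_0\ge1$ such that a stage $i\ge16^4$ that starts from $N_{i-1}=n\ge C_0i^4$ fails with probability at least $\frac1{32}$. For $l=1,2$, \eqref{eq:weyl} gives
$$
\big|\E e^{2\mathrm il\varphi_{N_i}}\big|=\big|\bra nD_{\beta_i}^\dag R^{2l}D_{\beta_i}\ket n\big|=\big|\bra nD_{\beta_i(\omega^{2l}-1)}\ket n\big|,
$$
where $\mathrm i$ is the imaginary unit. By~\eqref{eq:lag1}, both numbers are at most $\frac14$ if $C_0$ is large. The variance of $\cos2\varphi_{N_i}=2p_{N_i}-1$ is then at least $\frac12-\frac18-\frac1{16}>\frac14$. So $\E(p_{N_i}-p_{\bar n})^2\ge\frac1{16}$, and $|p_{N_i}-p_{\bar n}|\ge\frac18$ with probability at least $\frac3{64}$. In that case the stage fails with probability at least $\frac34$, by~\eqref{eq:freq}. This proves the assertion.

Next we bound $\Pb(J>j,\ N_j\ne\bar n)$ for large $j$. Put $x=j^{1/(10\tau)}$. The event is covered by three cases.
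\begin{itemize}
\item $N_j\le x^2$. Then (A2) gives $|p_{N_j}-p_{\bar n}|\ge cj^{-1/5}\ge2j^{-1/4}$. By~\eqref{eq:freq}, stage $j$ is passed with probability at most $2e^{-2\sqrt j}$.
\item $N_j>x^2$, and $N_i\le x$ for some $i<j$. Apply~\eqref{eq:sup} from the first such $i$. The probability is at most $C_p(x+1)^p(x^2-x)^{-2p}$, for every $p$.
\item $N_i>x$ for all $i<j$. Then the assertion above applies to every stage $i$ with $16^4\le i\le(x/C_0)^{1/4}$, and all these stages are passed. The probability is at most $Ce^{-cx^{1/4}}$.
\end{itemize}
Hence $\Pb(J>j,\ N_j\ne\bar n)\le C(j+1)^{-4}$ for all $j\ge0$, uniformly in $N_0$. Together with~\eqref{eq:freq} and~\eqref{eq:leave}, this shows that stage $j$ is bad with probability at most $Cj^{-4}$. Therefore $\E(J^*)^2\le C\sum_jj^{-2}$.
\end{proof}

\subsection{Convergence rate in the truncated model}\label{ssec:finite}

For finite $\nmax$ no cooling is needed. Take $b\in(0,\bar\alpha]$ satisfying the second condition of~\eqref{eq:b}. Let $\delta=\frac12\min_{n\ne\bar n}|p_n-p_{\bar n}|$, and choose $A>0$ with $\sum_{t\ge1}2e^{-2(\delta t+A)^2/t}\le\frac12$.

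A cycle now starts with the pulse $b$, with a fresh phase, and continues with zero pulses. An alarm is raised at the first $t$ for which the number of $g$ among the first $t$ outcomes of the cycle differs from $tp_{\bar n}$ by more than $\delta t+A$. The cycle then ends $d$ steps later. The first cycle starts at step $d$, and each step is a segment. This law is $d$-admissible.

\begin{thm}\label{thm:finite}
Let $1\le\nmax<\infty$ and assume (A1). For all $d$ and $\rho_0$, this law gives $I_k\le Ce^{-ck/(d+1)}$. Almost surely $\rho_k\to\bar\rho$, and $u_k=0$ for all large $k$.
\end{thm}

\begin{proof}
Let $\Theta\le\infty$ be the alarm time of a cycle, and let $N$ be the hidden number after its pulse. Hoeffding's inequality has three consequences. If $N\ne\bar n$, then $\Theta<\infty$ almost surely. If $N=\bar n$, then $\Theta=\infty$ with probability at least $\frac12$. In both cases $\Pb(t<\Theta<\infty)\le Ce^{-ct}$.

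From any starting number we thus have $\Pb(\Theta=\infty)\ge p_*:=\frac12\min_n|\bra{\bar n}D_b\ket n|^2>0$. For small $c'>0$, it follows that $\E(e^{c'\Theta}\mathbf 1_{\Theta<\infty})\le1-p_*/2$. A finite cycle lasts $\Theta+d\le(d+1)\Theta$ steps. Let $T$ be the step that follows the pulse of the last cycle. Summing over the number of finite cycles gives $\E e^{c'T/(d+1)}\le C$. As in~\eqref{eq:IT}, $I_k\le\Pb(T>k)$, which proves the bound. Almost sure convergence follows from $\sum_kI_k<\infty$.
\end{proof}

\begin{rem}
In~\cite{amr}, arbitrary pulses may already be pending at time $0$. They only change the state at step $d$, so the almost sure statements of Theorems~\ref{thm:upper} and~\ref{thm:finite} cover that situation.
\end{rem}

\section{A lower bound for every feedback law}\label{sec:lower}

\subsection{Slow convergence over an exponentially long time}

\begin{thm}\label{thm:lower}
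Let $\nmax=\infty$ and assume (A1). Let $\rho_0$ satisfy $E_0<\infty$ and $\bra n\rho_0\ket n>0$ for some $n>\bar n$. There is $c>0$, which may depend on $\rho_0$, such that for every $d\ge0$ and every $d$-admissible law
$$
I_k\ge\frac c{\log(k+2)}\qquad\text{for all }\ 0\le k\le c\,(d+1)^{-4}\,|\cos\vartheta|^{-2d}.
$$
\end{thm}

\begin{proof}
For a function $F$ on $\mathbb C$, let
$$
\av F_\rho=\frac1\pi\int_{\mathbb C}F(z)\bra0D_z^\dag\rho D_z\ket0\,d^2z
$$
be its mean under the Husimi distribution of $\rho$, and write $\av F_k=\av F_{\rho_k}$. The proof is based on the function
\begin{equation}\label{eq:h}
h(z)=H(r^2+|z|^2),\qquad H(t)=\log t-\log\log t .
\end{equation}
Lemma~\ref{lem:sub} below provides $r\ge3$ and $d_0$ such that, for $d\ge d_0$ and every $d$-admissible law,
\begin{equation}\label{eq:sub}
\E\av h_K\ge\av h_0-CKd^4v^2\qquad(K\ge0).
\end{equation}
In the rest of this proof, constants may depend on the initial state.

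As $h$ is radial, $\av h_\rho=\sum_nh_n\bra n\rho\ket n$, with $h_n=\av h_{\ket n\bra n}$. Under the Husimi distribution of $\ket n$, the variable $|z|^2$ has the Gamma law of shape $n+1$. Hence $h_n$ is strictly increasing, and $0<h_n\le\log(r^2+n+1)$.

Suppose first that $\av h_0=h_{\bar n}+2\eta$ with $\eta>0$, and that $d\ge d_0$. Take $K\ge1$ with $CKd^4v^2\le\eta$. We have $\av{|z|^2}_k=1+\tr{\nnn\rho_k}$ and $\E\av{|z|^2}_{k+1}=\E\av{|z+u_k|^2}_k$. Minkowski's inequality thus gives $\E\tr{\nnn\rho_K}\le CK^2$. The levels $n\ne\bar n$ carry the mean population $I_K$. By~\eqref{eq:sub} and Jensen's inequality on these levels, $I_K>0$ and
$$
\eta\le\E\av h_K-h_{\bar n}\le I_K\log\frac{CK^2}{I_K}\le I_K\log(CK^2)+\sqrt{I_K}.
$$
Therefore $I_K\ge c/\log(K+2)$.

In the general case, take $n>\bar n$ with $\bra n\rho_0\ket n>0$. By Remark~\ref{rem:collapse}, there are an integer $m$ and a string of $m$ open-loop outcomes, of positive probability, after which $h_n\bra n\rho_m\ket n>h_{\bar n}$. This state $\rho_m$ has finite energy and satisfies $\av h_{\rho_m}>h_{\bar n}$. Let $d\ge d_0+m$, so that the first $m$ pulses vanish. Conditionally on the string, the pulses $(u_{m+k})_{k\ge0}$ form a $(d-m)$-admissible law for the initial state $\rho_m$. The first case then gives the claim for $k>m$. For $k\le m$ we have $I_k=I_0>0$.

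For the finitely many $d<d_0+m$, we decrease $c$ until the stated range contains only $k=0$.
\end{proof}

\begin{lem}\label{lem:sub}
There are $r\ge3$, $d_0$ and $C$, depending only on $\vartheta$ and $\bar\alpha$, such that~\eqref{eq:sub} holds for all $d\ge d_0$, all $d$-admissible laws and all initial states of finite energy.
\end{lem}

\begin{proof}
Put
$$
\mu_1=\cos\vartheta,\quad\mu_2=\cos2\vartheta,\quad\mu=\max(|\mu_1|,|\mu_2|)<1,\quad q=\frac{1+\mu}2,\quad\kappa_0=\frac{1-q}{12}.
$$
Fix $\delta>0$ with $\mu\le q(1-\delta)$ and $2\delta(1-q)^{-2}\le\kappa_0$. We may set $u_k=0$ for $k\ge K$, since this does not change $\rho_K$. All the sums below are then finite. We write $O_1(x)$ for a quantity of modulus at most $x$.

\emph{Step 1: the function $h$.} Write $t=r^2+|z|^2$ and $\ell=\log t>2$. Let $\partial$ be the Wirtinger derivative in $z$, and let $L=\partial\bar\partial h$. We have
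$$
H'=\frac{1-\ell^{-1}}t,\qquad H''=-\frac{1-\ell^{-1}-\ell^{-2}}{t^2}<0,\qquad H'+tH''=\frac1{t\ell^2}.
$$
Since $\partial h=H'z^*$, $\partial^2h=H''z^{*2}$ and $L=H'+(t-r^2)H''$, it follows that
\begin{equation}\label{eq:hbounds}
|\partial h|\le t^{-1/2},\qquad|\partial^2h|\le t^{-1},\qquad L\ge\frac1{t\ell^2}.
\end{equation}
The third derivatives of $h$ are bounded by an absolute constant times $t^{-3/2}\le\ell^2t^{-1/2}L$. If $r\ge2\bar\alpha$, a translation by at most $\bar\alpha$ changes $\sqrt t$ by a factor at most $2$. We can therefore fix $r\ge\max(3,2\bar\alpha)$ so large that, for all $z$ and all $|u|\le\bar\alpha$,
\begin{align}
h(z+u)&=h+2\Re(u\,\partial h)+|u|^2L+\Re(u^2\partial^2h)+O_1(\delta|u|^2L),\label{eq:t0}\\
\partial h(z+u)&=\partial h+u^*L+u\,\partial^2h+O_1(\delta|u|L),\label{eq:t1}\\
\partial^2h(z+u)&=\partial^2h+O_1(\delta L),\qquad L(z+u)=L+O_1(\delta L).\label{eq:t2}
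\end{align}
The right sides are evaluated at $z$.

\emph{Step 2: one step back in time.} By~\eqref{eq:sum}, one step acts on the Husimi distribution, in conditional mean, as the translation by $u_j$ followed by a rotation of angle $\pm\vartheta$ with a fair sign. For every bounded $\FF_j$-measurable $Y$, this gives
\begin{equation}\label{eq:back}
\E\big(Y\av F_{j+1}\big)=\mu_F\,\E\big(Y\av{F(\cdot+u_j)}_j\big).
\end{equation}
Here $\mu_F=1$ for $F=h$ and $F=L$, $\mu_F=\mu_1$ for $F=\partial h$, and $\mu_F=\mu_2$ for $F=\partial^2h$. In particular,
\begin{equation}\label{eq:Lcomp}
\E\big(Y\av L_j\big)\le(1-\delta)^{-1}\,\E\big(Y\av L_{j+1}\big)\qquad\text{if }Y\ge0 .
\end{equation}
Put $a_k=\big(\E(|u_k|^2\av L_k)\big)^{1/2}$. For a sequence $Y=(Y_j)$ of random variables, put $\|Y\|^2=\sum_{j\ge0}\E(|Y_j|^2\av L_j)$. Thus $\|u\|^2=\sum_ka_k^2$.

Let $k\ge d$. The pulses $u_{k-d},\dots,u_k$ are all $\FF_{k-d}$-measurable; this is where the delay enters. By~\eqref{eq:Lcomp} and the Cauchy--Schwarz inequality,
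\begin{equation}\label{eq:CS}
\E\big(|u_k||u_{k-l}|\av L_{k-i}\big)\le(1-\delta)^{-i}a_ka_{k-l}\qquad(0\le l\le i\le d).
\end{equation}

\emph{Step 3: $d$ steps back in time.} The increment $\Delta_k=\E\av h_{k+1}-\E\av h_k$ vanishes for $k<d$. For $k\ge d$, \eqref{eq:back} and~\eqref{eq:t0} give
$$
\Delta_k=a_k^2+2\Re\,\E\big(u_k\av{\partial h}_k\big)+\Re\,\E\big(u_k^2\av{\partial^2h}_k\big)+O_1(\delta a_k^2).
$$
Apply~\eqref{eq:back} and~\eqref{eq:t1} $d$ times with $Y=u_k$, and bound the errors by~\eqref{eq:CS}:
\begin{multline*}
\E\big(u_k\av{\partial h}_k\big)=\mu_1^d\,\E\big(u_k\av{\partial h}_{k-d}\big)\\
+\sum_{l=1}^d\Big[\mu_1^l\,\E\big(u_ku_{k-l}^*\av L_{k-l}\big)+\mu_1^l\,\E\big(u_ku_{k-l}\av{\partial^2h}_{k-l}\big)+O_1\big(\delta q^la_ka_{k-l}\big)\Big].
\end{multline*}
For $0\le l\le d$, apply~\eqref{eq:back} and~\eqref{eq:t2} $d-l$ times with $Y=u_ku_{k-l}$:
$$
\mu_1^l\,\E\big(u_ku_{k-l}\av{\partial^2h}_{k-l}\big)=\mu_1^l\mu_2^{d-l}\,\E\big(u_ku_{k-l}\av{\partial^2h}_{k-d}\big)+O_1\Big(\delta\sum_{i>l}q^i\,a_ka_{k-l}\Big).
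$$
The error terms in $\Delta_k$ add up to at most $\frac{2\delta}{1-q}\sum_{l=0}^dq^la_ka_{k-l}$. Their sum over $k$ is at most $2\delta(1-q)^{-2}\|u\|^2\le\kappa_0\|u\|^2$. Summing over $k$ and using~\eqref{eq:hbounds}, we get
\begin{equation}\label{eq:balance}
\E\av h_K-\av h_0\ge\Gamma-\kappa_0\|u\|^2-B_1-B_2,
\end{equation}
where, with $y_j=\sum_{l=1}^d\mu_1^lu_{j+l}$,
\begin{gather*}
\Gamma=\sum_{j\ge0}\E\Big(\big(|u_j|^2+2\Re(u_j^*y_j)\big)\av L_j\Big),\\
B_1=2v\sum_{k\ge d}\E\big(|u_k|\av{t^{-1/2}}_{k-d}\big),\qquad
B_2=2\mu^d\sum_{k\ge d}\sum_{l=0}^d\E\big(|u_k||u_{k-l}|\av{t^{-1}}_{k-d}\big).
\end{gather*}

\emph{Step 4: a lower bound on $\Gamma$.} Put $x_j=u_j+y_j$, so that $\Gamma=\|x\|^2-\|y\|^2$. The variable $y_j$ is $\FF_j$-measurable and equals $\mu_1(x_{j+1}-\mu_1^du_{j+1+d})$. By~\eqref{eq:Lcomp} and the triangle inequality,
$$
\|y\|\le q\|x\|+q^d\|u\| .
$$
We also have $\|u\|\le\|x\|+\|y\|$. Together these imply
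$$
(1+q)\big(\|x\|-\|y\|\big)\ge(1-q-2q^d)\big(\|x\|+\|y\|\big).
$$
If $d$ is so large that $q^d\le(1-q)/4$, then $\Gamma\ge\frac{1-q}4(\|x\|+\|y\|)^2\ge3\kappa_0\|u\|^2$.

\emph{Step 5: upper bounds on $B_1$ and $B_2$.} Let $\Lambda=\log(v^{-2})=O(d)$. Treating the cases $t\le v^{-2}$ and $t>v^{-2}$ separately, we deduce from~\eqref{eq:hbounds} that
$$
t^{-1}\le\Lambda^2L+v^2,\qquad t^{-1/2}\le\Lambda\sqrt L+v .
$$
With~\eqref{eq:CS}, the first inequality gives, for large $d$,
$$
B_2\le2(d+1)\big(\Lambda^2q^d\|u\|^2+\mu^d\bar\alpha^2v^2K\big)\le\kappa_0\|u\|^2+Kv^2 .
$$
Given $\FF_{k-d}$, the mean Husimi distribution at step $k$ is obtained from that at step $k-d$ by $d$ known translations and $d$ random rotations. These increase $\sqrt t$ by at most $d\bar\alpha\le d\sqrt t$. Hence $\av{t^{-1/2}}_{k-d}\le(d+1)\,\E(\av{t^{-1/2}}_k\mid\FF_{k-d})$. Moreover, pointwise in $z$,
$$
2v(d+1)|u_k|\,t^{-1/2}\le\kappa_0|u_k|^2L+\kappa_0^{-1}(d+1)^2\Lambda^2v^2+2(d+1)\bar\alpha v^2 .
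$$
Summing over $k<K$ gives $B_1\le\kappa_0\|u\|^2+CKd^4v^2$. Inserting the bounds on $\Gamma$, $B_1$ and $B_2$ into~\eqref{eq:balance} proves~\eqref{eq:sub}.
\end{proof}

\subsection{The optimal cost}

Let $\mathcal J_d(\rho_0)$ be the infimum of $\sum_{k\ge0}I_k$ over all $d$-admissible laws. This cost is an average over the seed, so the infimum over deterministic laws is the same.

\begin{cor}\label{cor:main}
Assume (A1). The constants below may depend on $\rho_0$, but not on $d$.
\begin{itemize}
\item If $\nmax<\infty$ and $\rho_0\ne\bar\rho$, then $c(d+1)\le\mathcal J_d(\rho_0)\le C(d+1)$.
\item If $\nmax=\infty$, (A2) holds, and $\rho_0$ is as in Theorem~\ref{thm:lower}, then $\mathcal J_d(\rho_0)$ satisfies~\eqref{eq:intro}. In particular
$$
\lim_{d\to\infty}\frac1d\log\mathcal J_d(\rho_0)=\log\frac1{\cos^2\vartheta}.
$$
Moreover, for $(d+2)^2\le k\le c(d+1)^{-4}|\cos\vartheta|^{-2d}$, the infimum of $I_k$ over all $d$-admissible laws lies between $c/\log k$ and $C/\log k$.
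\end{itemize}
\end{cor}

\begin{proof}
The upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:finite}. In the truncated case, the lower bound holds because $I_k=I_0>0$ for $k\le d$. Without truncation, the lower bound on $I_k$ is Theorem~\ref{thm:lower}. Summing it over its range, where $\log(k+2)\le C(d+1)$, gives the left side of~\eqref{eq:intro}.
\end{proof}

\section{Conclusion}

Under the non-degeneracy assumption of~\cite{amr}, a Fock state can be stabilized globally and almost surely for any delay, without truncation and without knowledge of the initial state. Under the hypotheses of Corollary~\ref{cor:main}, the proposed law has the best possible exponential order of cost in the delay. It also attains the optimal order $1/\log k$ of the mean infidelity over an exponentially long window. A fixed truncation hides this behavior, since it makes the cost linear in $d$.

Several questions remain. The exact power of $d$ in~\eqref{eq:intro} is not determined. The lower bound does not cover initial states supported on the levels $n\le\bar n$, nor unbounded pulses. Finally, the model has no photon loss, and loss would itself pull the field back from high photon numbers.

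\appendix

\section{Results from probability theory}

Besides the optional stopping theorem and Doob's inequalities, we use the following facts.

\begin{thm}[{\cite[Theorem 4.3.1]{durrett}}]\label{thm:mart}
Almost surely, a martingale with uniformly bounded increments either converges to a finite limit, or has upper limit $+\infty$ and lower limit $-\infty$.
\end{thm}

Hoeffding's inequality states that the frequency $\hat p$ of successes in $j$ independent trials of probability $p$ satisfies $\Pb(|\hat p-p|\ge x)\le2e^{-2jx^2}$ for $x>0$. The Paley--Zygmund inequality states that $\Pb(Z\ge\frac12\E Z)\ge(\E Z)^2/(4\,\E Z^2)$ for $Z\ge0$ with $0<\E Z^2<\infty$.

\section{Diagonal elements of the displacement operator}

For $\nmax=\infty$ one has $\bra nD_\alpha\ket n=e^{-|\alpha|^2/2}L_n^{(0)}(|\alpha|^2)$, where the $L_n^{(m)}$ are the Laguerre polynomials~\cite{cahill}.

\begin{thm}[{\cite[Theorem 7.6.4]{szego}}]
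Fix $m\in\{0,1\}$ and $A>0$. There is $C_A$ such that
$$
|L_n^{(m)}(x)|\le C_A\,x^{-m/2-1/4}\,n^{m/2-1/4}\qquad\text{for }n\ge1\text{ and }1/n\le x\le A .
$$
\end{thm}

The case $m=0$ gives, with another constant $C_A$,
\begin{equation}\label{eq:lag1}
|\bra nD_\alpha\ket n|\le C_A\,(n|\alpha|^2)^{-1/4}\qquad\text{for }|\alpha|\le A,\ n|\alpha|^2\ge1 .
\end{equation}
For real $t$ we have $e^{it\xxx}=D_{it}$, so $\bra n\xxx e^{it\xxx}\ket n=-i\frac{d}{dt}\big(e^{-t^2/2}L_n^{(0)}(t^2)\big)$. The derivative of $L_n^{(0)}$ is $-L_{n-1}^{(1)}$. The two cases of the theorem therefore give
\begin{equation}\label{eq:lag2}
|\bra n\xxx e^{it\xxx}\ket n|\le C_A\,(n+1)^{1/4}\qquad\text{for }n\ge0\text{ and }A^{-1}\le|t|\le A .
\end{equation}

\end{document}
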